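# Posterior Variance Predictions of Belief Propagation at Any SNR: Large Girth or Any Symmetric i.i.d. Law Suffices

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sparse Bayesian Learning (SBL) drives prior variances and noise levels to extreme values, where the known error bounds for the variances of Gaussian Belief Propagation (BP) become empty. We ask how wrong these variances can be in the worst case over all hyperparameters. For every $N\times M$ measurement matrix whose factor graph has girth $g$, the errors, each in units of the prior variance, sum to at most $8d/\lfloor g/4\rfloor$. Here $d\le\min(M,N)$ is the predicted number of degrees of freedom. Nothing is assumed about the entries, the degrees, the conditioning or walk-summability, and the order $d/g$ is optimal. For matrices with random signs, the girth can be replaced by the return probabilities of a random walk defined by the BP messages. It follows that, for i.i.d. entries with any symmetric law, which may depend on the dimensions and need not have any moment, the mean squared error of the predictions is $O(\log\log T/\log T)$, where $T=M+N$ and the constant is absolute. No such statement holds for Generalized Approximate Message Passing (GAMP).**

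## I. Introduction

Consider the linear model $\boldsymbol y=\mathbf A\boldsymbol x+\boldsymbol\eta$ with a known $N\times M$ matrix $\mathbf A$. SBL [1] gives each $x_n$ its own Gaussian prior and updates that prior using the ratio of posterior to prior variance. BP approximates this ratio without a matrix inversion [2]. Thomas and Slock [3] argue that, for i.i.d. $\mathbf A$ in the large system limit, BP and GAMP predict the per component posterior variances correctly under a non-uniform prior. Their argument rests on the concentration of quadratic forms. This can fail when the entries are sparse or heavy tailed, or when the hyperparameters span an unbounded range, as they do in SBL. We ask what survives when no restriction is placed on either.

Existing variance guarantees do not cover this case. The dense theory requires moment conditions [4], [5]. The theory of sparse and heavy tailed matrices treats one limiting ensemble at a time [6], [7]. For a fixed model, the analysis rests on walk-summability [8] and gives bounds of order $\varrho^g/(1-\varrho)$, where $\varrho<1$ is the walk-sum radius [9], [10]. At high signal-to-noise ratio (SNR), $\varrho$ can approach or exceed one. Approximation theorems of Lück's type [11] do reach zero noise, but for fixed weights.

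The closest work that is uniform in the weights concerns sums without cancellation. The BP variance recursion is also the BP recursion for weighted matchings [12], and Dong and Jain [13] recently obtained optimal girth-dependent bounds for the Bethe approximation of the permanent. Posterior variances are ratios of determinants. Their terms can cancel, so those bounds do not control them. Cancellation has been studied through the rank. Pudlák [14] showed that real matrices with nonzero diagonal and sublinear rank contain certain short cycles. Dvir, Saraf and Wigderson [15] bounded the rank of design matrices by matrix scaling.

### A. Contributions of this paper

- We bound the total variance error of BP by $8d/\lfloor g/4\rfloor$ for every matrix, prior and noise profile (Theorem 1). By-products are a relative error bound for the mutual information and a rank bound that depends only on the zero pattern.
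- For arbitrary magnitudes with random signs, we bound the error by a quantity determined by the BP messages (Theorem 2).
- We prove a distribution-free version of [3, Theorem 1], on average over the components (Theorem 3).
- We show that the averaging cannot be dropped from Theorem 1 and that its order is optimal. The rate in Theorem 3 is optimal up to the factor $\log\log T$.

The proof turns the BP messages into a random walk, builds a linear estimator along its paths, and pays for truncating the walk with a small amount of side information. The use of side information is inspired by the pinning method [16]. The scaling form (5) of the BP equations is familiar from matchings and permanents [12], [17].

## II. SBL Data Model

All quantities are real.[^1] We take $\boldsymbol x\sim\mathcal N(\mathbf 0,\boldsymbol\Gamma^{-1})$ and $\boldsymbol\eta\sim\mathcal N(\mathbf 0,\mathbf G^{-1})$, where $\boldsymbol\Gamma=\mathrm{Diag}(\alpha_n)$ and $\mathbf G=\mathrm{Diag}(\gamma_k)$ have arbitrary positive diagonal entries. The posterior covariance is $\boldsymbol\Sigma=(\boldsymbol\Gamma+\mathbf A^T\mathbf G\mathbf A)^{-1}$.

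[^1]: Notations: $n,m$ denote variable nodes, $k,i$ factor nodes, $v,w$ nodes of either kind, and $e,f$ edges. $\mathbf A_{k,:}$ is row $k$ of $\mathbf A$, $\mathbf i_v$ is a coordinate vector, and $(x)_+=\max(x,0)$.

The factor graph has an edge $e=\{k,n\}$ whenever $A_e=A_{k,n}\ne0$. Its girth $g\ge4$ is the length of its shortest cycle. The quantities to be predicted are

$$\pi_n=\alpha_n\Sigma_{n,n},\qquad \pi_k=\gamma_k\mathbf A_{k,:}\boldsymbol\Sigma\mathbf A_{k,:}^T. \tag{1}$$

The first is the variance ratio used in the updates of [1]. The second is the same ratio for the noise sample $\eta_k$. Let $\mathbf F$ be $\boldsymbol\Gamma^{1/2}$ stacked on $\mathbf G^{1/2}\mathbf A$. Then $\boldsymbol\pi$ is the diagonal of the rank $M$ orthogonal projection $\boldsymbol\Pi=\mathbf F\boldsymbol\Sigma\mathbf F^T$, so

$$0\le\pi_v\le1,\qquad \sum_v\pi_v=M. \tag{2}$$

## III. Belief Propagation on Graphs of Large Girth

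### A. The messages as a random walk

The message precisions of [2], [3] satisfy

$$S_{n,k}=\alpha_n+\sum_{i\ne k}S_{i,n},\qquad S_{k,n}=A_{k,n}^2\Big(\gamma_k^{-1}+\sum_{m\ne n}A_{k,m}^2S_{m,k}^{-1}\Big)^{-1}. \tag{3}$$

Started from $S_{k,n}=0$, the iteration is increasing and bounded. We work with its limit, which is the unique positive fixed point [12], [18] and depends on $\mathbf A$ only through the magnitudes of its entries. Put

$$\sigma_n^2=\Big(\alpha_n+\sum_kS_{k,n}\Big)^{-1},\quad t_k=\gamma_k^{-1}+\sum_nA_{k,n}^2S_{n,k}^{-1},\quad u_n=\alpha_n\sigma_n^2,\quad u_k=\frac1{\gamma_kt_k}. \tag{4}$$

The BP predictions of (1) are $\hat\pi_n=u_n$ and $\hat\pi_k=1-u_k$. Isolated nodes decouple and are predicted exactly, so we ignore them in this section.

For $e=\{k,n\}$ define $\beta_e=\sigma_n^2S_{k,n}\in(0,1)$ and $c_e=\beta_e(1-\beta_e)$. We have $\sigma_n^{-2}=S_{n,k}+S_{k,n}$ and $S_{k,n}=A_e^2/(t_k-A_e^2/S_{n,k})$. Hence $\beta_e=A_e^2/(t_kS_{n,k})$ and $1-\beta_e=\sigma_n^2S_{n,k}$, which give

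$$c_e=A_e^2\sigma_n^2/t_k,\qquad u_v+\sum_{e\ni v}\beta_e=1. \tag{5}$$

The predicted number of degrees of freedom is

$$d=\sum_e\beta_e=\sum_n(1-u_n)=\sum_k(1-u_k)\le\min(M,N).$$

In particular $\sum_v\hat\pi_v=M$, as in (2). With $\theta_v=\sum_{e\ni v}c_e$, (5) also gives

$$\theta_v\le1-u_v,\qquad \theta_v\le c_f+\sum_{e\ni v,\,e\ne f}\beta_e\le2(1-\beta_f)\quad\text{for every }f\ni v. \tag{6}$$

*Interpretation as a non-backtracking walk:* A walk that arrives at $w$ along $e$ stops with probability $u_w/(1-\beta_e)$. It continues along another edge $f\ni w$ with probability $Q(e,f)=\beta_f/(1-\beta_e)$. At the starting node, the same rule applies with $\beta_e=0$. By (5), these probabilities sum to one.

All paths below are non-backtracking. For a path $\omega$ from $v$ to $w$, we use the following notation:

- $P(\omega)$ is the probability that the walk from $v$ begins with $\omega$.
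- $\beta_\omega$ is the value of $\beta$ on its last edge, or $0$ if the path is empty.
- $p(\omega)=u_w/(1-\beta_\omega)$ is the stopping probability at its end.

Fix an integer $R\ge1$ and set

$$\mu_n=u_n+\theta_n/R,\qquad\mu_k=u_k,\qquad W(\omega)=\mu_vP(\omega).$$

For a directed edge $f$ leaving $w$, put $\lambda(f)=c_f/\theta_w$. Define the *return probability*

$$\rho_v=\sum\lambda(f_1)\,Q(f_1,f_2)\cdots Q(f_{\ell-1},f_\ell)\le1, \tag{7}$$

where the sum is over the directed simple cycles $f_1\dots f_\ell$ from $v$ to $v$ with $\ell\le2R$.

**Lemma 1.** *Among paths of length at most $2R$ with any starting node, those ending with a given directed edge $e$ have total weight $W$ at most $3c_e$. Those ending with a simple cycle from $w$ to $w$ have total weight at most $3\theta_w\rho_w$.*

*Proof:* Regard $\mathbf c$ as a row vector on directed edges, and put $b_f=u_w\beta_f$ for $f$ leaving $w$. By (5),

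$$(\mathbf c\mathbf Q)_f+b_f=\beta_f\Big(\sum_{e\ni w,\,e\ne f}\beta_e+u_w\Big)=c_f.$$

Hence $\sum_{j\ge0}\mathbf b\mathbf Q^j\le\mathbf c$ and $\mathbf c\mathbf Q^j\le\mathbf c$ entrywise. The part $u_v$ of the starting weight therefore contributes at most $c_e$.

The part $\theta_n/R$ gives a first edge $f$ the weight $\theta_n\beta_f/R\le2c_f/R$, by (6). It thus contributes at most $2c_e/R$ for each length, and by parity only $R$ lengths occur. This proves the first claim. For the second, apply the first to the initial part of the path, up to and including the first edge of the cycle. ∎

### B. Linear estimators along the walk

*Interpretation of $\mu$ as side information:* Raise the prior precisions to $\alpha_n'=\mu_n/\sigma_n^2\ge\alpha_n$. Let $\boldsymbol\Sigma',\mathbf F',\boldsymbol\Pi',\boldsymbol\pi'$ be the exact quantities in this new model. We do not rerun BP, but simply put $\hat\pi'_n=\mu_n$ and $\hat\pi'_k=\hat\pi_k$. Then $\sum_v\hat\pi_v'\le M+d/R$ by (6).

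We treat two cases together.

- **(G)** $\mathbf A$ is fixed and $g\ge4R$. Put $\Delta=4d/R$. Expectations are then trivial.
- **(S)** The magnitudes of the entries and the hyperparameters are fixed, and the signs of the entries are independent and uniform. Put $\Delta=7d/R+12R\sum_v\rho_v$.

**Lemma 2.** *There are vectors $\mathbf Y^v$ with $\mathbf F'^T\mathbf Y^v=\mathbf F'^T\mathbf i_v$, and numbers $\epsilon_v\ge0$, such that*

$$\mathrm E\|\mathbf Y^v\|^2\le\hat\pi_v'+\epsilon_v,\qquad \sum_v\epsilon_v\le\Delta-\frac dR,\qquad \sum_v\mathrm E(Y^v_v-\hat\pi_v)^2\le\Delta. \tag{8}$$

*Proof:* We construct a decomposition $\mathbf F'^T\mathbf i_v=\mathbf z+\mathbf A^T\mathbf h$ and take $Y^v_n=z_n/\sqrt{\alpha_n'}$ and $Y^v_k=h_k/\sqrt{\gamma_k}$.

*Step 1: amplitudes.* We assign an amplitude $a(\omega)$ to each path from $v$ that ends at a variable node. If $v=n$, the empty path has amplitude $\sqrt{\alpha_n'}$. If $v=k$, the one-edge path to $n$ has amplitude $\sqrt{\gamma_k}\,u_kA_{k,n}$. For an extension by two edges $f,e$, set

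$$a(\omega fe)=-a(\omega)\frac{\beta_f}{1-\beta_\omega}\frac{A_e}{A_f}.$$

Every path $\omega$ ending at $n$ satisfies

$$a(\omega)^2\sigma_n^2=(1-\beta_\omega)W(\omega). \tag{9}$$

For the initial paths this follows from (4) and (5). By (5), an extension multiplies $a^2\sigma^2/(1-\beta)$ by

$$\frac{\beta_f^2}{(1-\beta_\omega)^2}\,\frac{c_e}{c_f}\,\frac{1-\beta_\omega}{1-\beta_e}=\frac{\beta_f}{1-\beta_\omega}\,\frac{\beta_e}{1-\beta_f}.$$

This is also the factor by which $W$ changes, which proves (9).

*Step 2: the decomposition.* Put $\phi(\omega)=1-\lfloor|\omega|/2\rfloor/R$ and $\phi^+=\phi-1/R$. A path $\omega$ ending at $n$ carries the *pending term* $\phi(\omega)a(\omega)\mathbf i_n$. Initially, $\mathbf F'^T\mathbf i_v$ equals the sum of the pending terms of the initial paths, plus $\mathbf A^T\mathbf h$. Here $\mathbf h=\mathbf 0$ if $v=n$, and $\mathbf h=\sqrt{\gamma_k}(1-u_k)\mathbf i_k$ if $v=k$.

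Suppose a pending path $\omega$ is simple. For each $f=\{n,k\}$ with $k$ not on $\omega$, take the portion $\phi^+a(\omega)\frac{\beta_f}{1-\beta_\omega}\mathbf i_n$ of its term and substitute

$$\mathbf i_n=A_f^{-1}\Big(\mathbf A_{k,:}^T-\sum_{m\ne n}A_{k,m}\mathbf i_m\Big).$$

This creates the pending terms of the paths $\omega fe$. It also adds

$$\phi^+a(\omega)\frac{\beta_f}{(1-\beta_\omega)A_f} \tag{10}$$

to $h_k$, a contribution that we attribute to the path $\omega f$. The unused part of the coefficient is added to $z_n$. It equals

$$a(\omega)\Big[\phi\, p(\omega)+\frac{1-p(\omega)}R+\phi^+q(\omega)\Big], \tag{11}$$

where $q(\omega)$ is the probability that the next step revisits a factor node of $\omega$.

If a pending path is not simple, then its last node is its only repetition. We call such a path a *lasso* and add its whole coefficient to $z_n$. The procedure ends when $\phi^+=0$, so all contributing paths have length at most $2R-1$.

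*Step 3: cross terms.* In case (G), the contributing paths from $v$ are simple and have distinct endpoints, and $q=0$. Each coordinate therefore receives at most one contribution.

In case (S), each contribution is a deterministic number times the product of the signs along its path. Given $v$, a simple path is determined by its edge set, and a lasso is determined up to the direction of its cycle. Products over different edge sets are orthogonal.

In both cases, $\mathrm E\|\mathbf Y^v\|^2$ is thus at most the sum of the squared contributions to $\mathbf Y^v$, with lassos counted twice.

*Step 4: main terms.* By (5) and (9), the square of (10) divided by $\gamma_k$ is at most $W(\omega f)p(\omega f)$. For (11), we use (9) and

$$\frac{(x+y)^2}{\mu_n}\le\frac{x^2}{u_n}+\frac{Ry^2}{\theta_n}.$$

The square of (11) divided by $\alpha_n'$ is then at most

$$W(\omega)p(\omega)+\frac{R(1-\beta_\omega)W(\omega)}{\theta_n}\Big(\frac{1-p(\omega)}R+q(\omega)\Big)^2. \tag{12}$$

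Now $P(\omega)p(\omega)$ is the probability that the entire walk equals $\omega$. If $v=n$, the terms $Wp$ therefore sum to at most $\mu_n$. If $v=k$, only nonempty paths occur, so they sum to at most $u_k(1-u_k)$, and the initial $\mathbf h$ adds $(1-u_k)^2$. Either way the total is at most $\hat\pi'_v$.

Let $\epsilon_v$ be the sum of the second terms in (12) and the doubled squared contributions of the lassos.

*Step 5: error terms.* All sums in this step run over all starting nodes.

We have $(1-\beta_\omega)(1-p(\omega))\le1-u_n$ and $W(\omega)(1-p(\omega))=\sum_fW(\omega f)$. Lemma 1 gives

$$\sum_\omega\frac{(1-\beta_\omega)W(\omega)(1-p(\omega))^2}{R\theta_n}\le\sum_n\frac{(1-u_n)\,3\theta_n}{R\theta_n}=\frac{3d}R. \tag{13}$$

This is the required bound on $\sum_v\epsilon_v$ in case (G).

In case (S), write $q(\omega)=\sum_fq_f$, where $q_f=\beta_f/(1-\beta_\omega)$ and $f=\{n,k\}$ ranges over the revisiting steps. Cauchy–Schwarz and (6) give

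$$\frac{(1-\beta_\omega)q(\omega)^2}{\theta_n}\le(1-\beta_\omega)\sum_f\frac{q_f^2}{c_f}=\sum_f\frac{q_f}{1-\beta_f}\le\sum_f\frac{2q_f}{\theta_k}.$$

Each such $\omega f$ ends with a simple cycle at $k$. By Lemma 1,

$$\sum_\omega\frac{R(1-\beta_\omega)W(\omega)q(\omega)^2}{\theta_n}\le6R\sum_k\rho_k. \tag{14}$$

A lasso ending at $n$ has squared contribution at most $W(\omega)/\mu_n\le RW(\omega)/\theta_n$. Counted twice, all lassos contribute at most $6R\sum_n\rho_n$. Applying $(x+y)^2\le2x^2+2y^2$ in (12), we obtain

$$\sum_v\epsilon_v\le6d/R+12R\sum_v\rho_v=\Delta-d/R.$$

Finally, $Y^k_k=\hat\pi_k$, because no factor node is reused. Also, $Y^n_n-\hat\pi_n$ equals $(1-u_n)/R$ plus lasso contributions of mean zero. The last sum in (8) is therefore at most $d/R^2+6R\sum_n\rho_n\le\Delta$, where $\rho_n=0$ in case (G). ∎

### C. Predictive accuracy for all hyperparameters

**Theorem 1.** *For every matrix $\mathbf A$ whose factor graph has girth at least $g$, and all positive $\alpha_n,\gamma_k$,*

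$$\sum_n\alpha_n\big|\Sigma_{n,n}-\sigma_n^2\big|+\sum_k|\pi_k-\hat\pi_k|\le\frac{8d}{\lfloor g/4\rfloor}.$$

*Proof:* Take $R=\lfloor g/4\rfloor$, so that case (G) holds. We keep the expectations so that the argument also covers case (S).

Lemma 2 gives $\boldsymbol\Pi'\mathbf Y^v=\boldsymbol\Pi'\mathbf i_v$. Hence

$$\|\mathbf Y^v-\boldsymbol\Pi'\mathbf i_v\|^2=\|\mathbf Y^v\|^2-\pi'_v.$$

Put $D_v=\hat\pi_v'+\epsilon_v-\mathrm E\pi_v'$. By (8), and by (2) in the new model,

$$D_v\ge\mathrm E\|\mathbf Y^v-\boldsymbol\Pi'\mathbf i_v\|^2\ge0,\qquad\sum_vD_v\le\Delta. \tag{15}$$

Let $r_v=u_v/\mu_v\le1$. Since $\boldsymbol\Sigma\succeq\boldsymbol\Sigma'$, we have $\pi_v\ge r_v\pi_v'$, whereas $\hat\pi_v=r_v\hat\pi_v'$. It follows that $\hat\pi_v-\mathrm E\pi_v\le r_vD_v\le D_v$. Both $\hat{\boldsymbol\pi}$ and $\mathrm E\boldsymbol\pi$ sum to $M$, so

$$\sum_v(\mathrm E\pi_v-\hat\pi_v)_+=\sum_v(\hat\pi_v-\mathrm E\pi_v)_+\le\Delta. \tag{16}$$

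In case (G), $\Delta=4d/R$, and the theorem follows. ∎

Let $d(s)$ be the value of $d$ when $\mathbf G$ is replaced by $s\mathbf G$. Define the mutual information predicted by BP as $I_{BP}=\frac12\int_0^1d(s)\,\mathrm ds/s$. Let $\nu$ be the size of a maximum matching in the factor graph, so that $\operatorname{rank}\mathbf A\le\nu$.

**Corollary 1.** *Under the assumptions of Theorem 1,*

$$|I(\boldsymbol x;\boldsymbol y)-I_{BP}|\le\frac{4I_{BP}}{\lfloor g/4\rfloor},\qquad \operatorname{rank}\mathbf A\ge\Big(1-\frac1{\lceil g/4\rceil}\Big)\nu.$$

*Proof:* Differentiating $\log\det(\boldsymbol\Gamma+s\mathbf A^T\mathbf G\mathbf A)$ gives $I(\boldsymbol x;\boldsymbol y)=\frac12\int_0^1\sum_k\pi_k(s)\,\mathrm ds/s$. The first claim then follows from (16).

For the second, pass to a $\nu\times\nu$ submatrix with a perfect matching. Take $\alpha_n=1$ and $\gamma_k=s\to\infty$. We first show that $u_n\to0$.

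Put $\bar u_v=u_v/(1-\max_{e\ni v}\beta_e)^{1/2}\in[u_v,1]$. Since $c_e=sA_e^2u_ku_n$,

$$\beta_e/2\le sA_e^2\bar u_k\bar u_n\le1.$$

The upper bound uses $c_e\le1-\max_{f\ni v}\beta_f$ at both ends $v$ of $e$. For the lower bound, the middle term equals $\beta_e$ if $\beta_e>1/2$, and is at least $c_e\ge\beta_e/2$ otherwise.

Take logarithms. Sum the upper bounds over a perfect matching, and sum the lower bounds over all edges with weights $\beta_e$. Since $\beta_e\log\beta_e$ and $u_v\log\bar u_v$ are bounded,

$$\nu\log s-O(1)\le-\sum_v\log\bar u_v\le d\log s+O(1).$$

Thus $d\to\nu$, and every $u_n\to0$.

Now run Step 2 of Lemma 2 from variable nodes $v$ only, with $R=\lceil g/4\rceil$, and call the resulting vectors $\mathbf z^v$. The paths have length at most $2R-2<g/2$, so they have distinct endpoints and $q=0$. If $\mathbf A\boldsymbol x=\mathbf 0$, then $\sum_nz^v_nx_n=\sqrt{\alpha_v'}\,x_v$. The matrix $Z_{v,n}=z^v_n\sigma_n/\sqrt{\mu_v}$ therefore fixes the vector $(x_n/\sigma_n)_n$, and so $\dim\ker\mathbf A\le\|\mathbf Z\|_F^2$.

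By (9), (11) and convexity of the square, the path $\omega$ from $v$ to $n$ gives $Z_{v,n}^2\le P(\omega)(u_n+R^{-2})$. There are $R$ lengths, each of total probability at most one. Hence

$$\|\mathbf Z\|_F^2\le\nu\big(R\max_nu_n+1/R\big)\to\nu/R.\qquad∎$$

## IV. Random Signs and i.i.d. Measurement Matrices

Dense matrices have girth four. With random signs, however, only the cycles that the walk is likely to follow matter.

**Theorem 2.** *Fix any magnitudes $|A_{k,n}|$ and any positive hyperparameters, and let the signs be independent and uniform. For every integer $R\ge1$, with $\Delta=7d/R+12R\sum_v\rho_v$,*

$$\sum_v|\mathrm E\pi_v-\hat\pi_v|\le2\Delta,\qquad\mathrm E\sum_v(\pi_v-\hat\pi_v)^2\le12\Delta.$$

*Proof:* The first bound is (16). For the second, write

$$\pi_v-\hat\pi_v=(\pi_v-\pi'_v)+(\pi_v'-Y^v_v)+(Y^v_v-\hat\pi_v).$$

By (15) and (8), the second and third terms each have expected sum of squares at most $\Delta$. For the first, (2) and $\pi_v\ge r_v\pi'_v$ give

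$$\mathrm E\sum_v(\pi_v-\pi_v')^2\le2\,\mathrm E\sum_v(\pi_v'-\pi_v)_+\le2\sum_v(1-r_v)(\hat\pi_v'+\epsilon_v)\le2\Delta.$$

The triangle inequality and $(2+\sqrt2)^2<12$ finish the proof. ∎

To bound the return probabilities, we use

$$Q(e,f)\le4\lambda(f). \tag{17}$$

To see this, let $f$ leave $w$. If $\beta_f\le1/2$, then $\beta_f\le2c_f$, and $1-\beta_e\ge\theta_w/2$ by (6). If $\beta_f>1/2$, then (6) gives $\lambda(f)\ge\beta_f/2>1/4$.

As a first application, suppose that all $A_{k,n}^2$ lie within a factor $K$ of one another, which is the setting of [3, Section IV]. By (5) and (17), any transition into $n$ has probability at most $4K\sigma_n^2/\sum_m\sigma_m^2$. Applying this to the last step in (7) gives $\sum_n\rho_n\le4KR$, and likewise $\sum_k\rho_k\le4KR$. The choice $R=\lceil(d/K)^{1/3}\rceil$ yields $\Delta=O(K^{1/3}d^{2/3}+K)$ for all hyperparameters.

The next result makes no assumption on the law of the magnitudes.

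**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $T=M+N\ge3$, and let the entries of $\mathbf A$ be i.i.d. with any law symmetric about zero. Let the hyperparameters be arbitrary positive numbers, which may depend on the magnitudes of the entries. Then*

$$\frac1T\,\mathrm E\sum_v(\pi_v-\hat\pi_v)^2\le C\,\frac{\log\log T}{\log T}.$$

*Proof:* The left side is at most one, so we may assume that $T$ is large. Put

$$R=\Big\lfloor\frac{\log T}{20\log\log T}\Big\rfloor,\quad\delta=R^{-4},\quad L=16\delta^{-2},\quad s=\lceil\delta T\rceil.$$

Write $|A_{k,n}|=\psi(U_{k,n})$, with $\psi$ nonincreasing and the $U_{k,n}$ independent and uniform on $(0,1)$. The signs can be taken independent of $\mathbf U$. Let $H$ be the bipartite graph of pairs with $U_{k,n}\le L/T$.

*Step 1: likely steps lie in $H$.* We claim that, with probability at least $1-e^{-T}$, there is a set $X$ of at most $4s$ nodes such that every edge of the factor graph that avoids $X$ and is not in $H$ has $\lambda\le\delta$ in both directions.

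If $\min(M,N)<s$, take $X$ to be the smaller side. Otherwise, the number of $H$-edges between $s$ given rows and $s$ given columns is binomial, with mean at least $16s/\delta\ge16T$. By Chernoff's bound, it is at most $s/\delta$ with probability at most $e^{-2T}$. There are at most $2^T$ choices of the two sets. Hence, with probability at least $1-e^{-T}$, every choice spans more than $s/\delta$ edges.

On this event, let $J$ consist of the $s$ columns with the largest $\sigma_n^2$, and let $I$ consist of the $s$ rows with the largest $1/t_k$. Fewer than $s$ rows have fewer than $1/\delta$ $H$-neighbours in $J$. The same holds for columns and $I$. Let $X$ consist of these exceptional nodes together with $I\cup J$.

Consider an edge $\{k,n\}\notin H$ that avoids $X$. There are at least $1/\delta$ columns $m\in J$ with $|A_{k,m}|\ge|A_{k,n}|$, and each has $\sigma_m^2\ge\sigma_n^2$. By (5), $c_{\{k,n\}}\le\delta\theta_k$. The same argument with $I$ gives $c_{\{k,n\}}\le\delta\theta_n$. This proves the claim.

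*Step 2: counting cycles.* In the sum $\sum_v\rho_v$, fix the length $\ell$, a position $j\le\ell$, and the head $w$ of $f_j$. Read the product in (7) cyclically, beginning with the factor of $f_{j+1}$.

By (17), that factor is at most $4\lambda(f_{j+1})$. Each later factor sums to at most one over its new edge. The final edge $f_j$ is determined by its tail, and its factor is at most $\min(1,4\lambda(f_j))$. These cycles therefore contribute at most $4$ in total, and those with $\lambda(f_j)\le\delta$ contribute at most $16\delta$.

There are at most $2R^2$ pairs $(\ell,j)$. On the event of Step 1, every cycle meets $X$, contains a step with $\lambda\le\delta$, or lies in $H$. The expected number of rooted directed cycles of length $\ell$ in $H$ is at most $L^\ell$. Off that event we use $\rho_v\le1$. Altogether,

$$\mathrm E\sum_v\rho_v\le32R^2s+32R^2\delta T+2L^{2R}+Te^{-T}.$$

Since $L^{2R}\le(\log T)^{16R}\le T^{4/5}$, the right side is $O(T/R^2)$. Hence $\mathrm E\Delta=O(T/R)$. Now apply Theorem 2 conditionally on the magnitudes. ∎

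## V. Examples and Optimality

*A single cycle.* Take $\ell=g/2$ variables, the cyclic measurements $x_j-x_{j+1}$, and a common noise precision $\gamma\to\infty$. The constant vector spans the kernel, so $\pi_j\to\alpha_j/\sum_m\alpha_m$.

In either direction around the cycle, the variable-to-factor messages obey $S_{j+1}=\alpha_{j+1}+(\gamma^{-1}+S_j^{-1})^{-1}$. Summing over $j$ gives

$$\sum_j\alpha_j=\sum_j\frac{S_j^2}{\gamma+S_j}.$$

Thus $\max_jS_j\to\infty$, and by the recursion every $S_j\to\infty$. BP therefore predicts $\hat\pi_j\to0$ at every variable, and $d\to\ell$.

By (2), the left side of Theorem 1 tends to $2$, which is the limit of $4d/g$. Disjoint copies give examples of arbitrarily large size, so the order $d/g$ is optimal. If $\alpha_1$ dominates the other precisions, the error in component 1 is arbitrarily close to one. No nontrivial bound in terms of the girth alone can therefore hold for every component.

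*A lower bound for Theorem 3.* Let $M=2N$ and call $M_0=\lfloor N/200\rfloor$ fixed columns *live*. Let each entry be $+1$ or $-1$ with probability $1/M_0$ each, and $0$ otherwise. View a row with exactly two nonzero live entries as an edge between those two columns.

For a set of $\lceil M_0/2\rceil$ live columns, a row is an edge inside the set with probability tending to $e^{-2}/2$. The expected number of such edges thus exceeds $13M_0$ for large $N$. By Chernoff's bound and a union bound over at most $2^{M_0}$ sets, with high probability every such set contains at least $2M_0$ edges. It then contains a subgraph of minimum degree three, and hence a cycle of length $O(\log N)$, where two parallel edges count as a cycle. Greedy selection gives $\Omega(N/\log N)$ vertex-disjoint cycles.

Send $\alpha_n\to\infty$ and $\gamma_k\to0$ off these cycles. Both the exact model and (3) then decouple into the cycles. On each cycle, give one variable half of the total prior precision and let $\gamma\to\infty$. With probability $1/2$ over the signs, the cycle has a $\pm1$ kernel vector, and the error at that variable tends to $1/2$ as above.

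These choices depend only on the magnitudes, and finite hyperparameters approach the limits. The left side of Theorem 3 can therefore be $\Omega(1/\log T)$.

*Failure of GAMP.* Let $M=2N$ and $\alpha_n=\gamma_k=1$. Let each entry be $\pm1$ with probability $1/(2N)$ each, and $0$ otherwise. In expectation, a positive fraction of the variables lie in components consisting of a single edge. For these, the exact and BP variances both equal $1/2$. The GAMP recursion [3, eq. (19)] reads $\sigma^{-2}=1+(1+\sigma^2)^{-1}$ and gives $\sigma^2=(\sqrt5-1)/2$. Thus Theorem 3 is false for GAMP.

## VI. Conclusion

Measured against the prior variances and averaged over the components, the variance fixed point of BP is accurate for all hyperparameters. This holds for every matrix of large girth, with the optimal order $1/g$, and for every large i.i.d. matrix with a symmetric law. The results do not address the convergence of the BP means. We leave open whether the factor $\log\log T$ in Theorem 3 is needed, and whether a polynomial rate holds when the hyperparameters are independent of $\mathbf A$.

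## References

[1] M. E. Tipping, "Sparse Bayesian learning and the relevance vector machine," *J. Mach. Learn. Res.*, vol. 1, 2001.

[2] X. Tan and J. Li, "Computationally efficient sparse Bayesian learning via belief propagation," *IEEE Trans. Signal Process.*, vol. 58, no. 4, 2010.

[3] C. K. Thomas and D. Slock, "Posterior variance predictions in sparse Bayesian learning under approximate inference techniques," in *Asilomar Conf. Signals, Syst., Comput.*, 2020.

[4] W. Hachem, P. Loubaton, and J. Najim, "Deterministic equivalents for certain functionals of large random matrices," *Ann. Appl. Probab.*, vol. 17, 2007.

[5] G. Genovese and A. Piana, "Derivation of the AMP equations from belief propagation for the $\ell_2$ minimisation problem," arXiv:2602.15191, 2026.

[6] C. Bordenave, M. Lelarge, and J. Salez, "The rank of diluted random graphs," *Ann. Probab.*, vol. 39, 2011.

[7] C. Bordenave, P. Caputo, and D. Chafaï, "Spectrum of large random reversible Markov chains: heavy-tailed weights on the complete graph," *Ann. Probab.*, vol. 39, 2011.

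[8] D. M. Malioutov, J. K. Johnson, and A. S. Willsky, "Walk-sums and belief propagation in Gaussian graphical models," *J. Mach. Learn. Res.*, vol. 7, 2006.

[9] J. K. Johnson, V. Y. Chernyak, and M. Chertkov, "Orbit-product representation and correction of Gaussian belief propagation," arXiv:0904.3769, 2009.

[10] Y. Liu, V. Chandrasekaran, A. Anandkumar, and A. S. Willsky, "Feedback message passing for inference in Gaussian graphical models," arXiv:1105.1853, 2011.

[11] W. Lück, "Approximating $L^2$-invariants by their finite-dimensional analogues," *Geom. Funct. Anal.*, vol. 4, 1994.

[12] M. Lelarge, "Counting matchings in irregular bipartite graphs and random lifts," arXiv:1507.04739, 2015.

[13] D. Dong and V. Jain, "Optimal girth-dependent bounds for the Bethe approximation of the permanent," arXiv:2609.02017, 2026.

[14] P. Pudlák, "Cycles of nonzero elements in low rank matrices," *Combinatorica*, vol. 22, 2002.

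[15] Z. Dvir, S. Saraf, and A. Wigderson, "Improved rank bounds for design matrices and a new proof of Kelly's theorem," arXiv:1211.0330, 2012.

[16] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[17] Y. Watanabe and M. Chertkov, "Belief propagation and loop calculus for the permanent of a non-negative matrix," *J. Phys. A*, vol. 43, 2010.

[18] J. Du, S. Ma, Y.-C. Wu, S. Kar, and J. M. F. Moura, "Convergence analysis of distributed inference with vector-valued Gaussian belief propagation," *J. Mach. Learn. Res.*, vol. 18, 2018.
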